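\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\An}{An}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\RA}{R_{A}}
\newcommand{\RY}{R_{Y|A}}
\newcommand{\CAY}{C^{\ast}_{\mathrm{AY}}}
\newcommand{\CYA}{C^{\ast}_{\mathrm{YA}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimal Confounder Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

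\begin{abstract}
A set of covariates that controls for confounding can be reduced by
alternately passing to its Markov boundaries for the treatment and for the
outcome. Guo, Lundborg and Zhao proved that the limit still controls for
confounding and that, under faithfulness, none of its proper subsets does.
Here, we give a short proof of this theorem from the definitions, under the
same assumptions. Each surviving covariate is d-connected to both the
treatment and the outcome. These two paths force it to be an ancestor of one
of them, and the same two paths then rule out every subset that omits it.
Neither weak transitivity nor moral graphs are needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An investigator who believes that a list of covariates controls for
confounding will often want a shorter list that does the same. When the
causal graph is unknown, the reduction must be guided by conditional
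independencies among the observed variables. Following
\citet{robins1997} and \citet{deluna2011}, one may alternately discard the
covariates that are redundant for predicting the treatment and those that are
redundant for predicting the outcome. It is natural to ask whether this
procedure can stop too early.

Using the weak transitivity of d-separation, \citet[\S4.2]{deluna2011}
showed that the final set no longer controls for confounding once any single
covariate is deleted. \citet[Theorem~2]{guo2022} proved that deleting several
covariates at once fails as well. They first extend weak transitivity from a
vertex to a set of vertices, through a case analysis of concatenated paths.
They then combine this extension with the composition property to enlarge a
hypothetical smaller adjustment set one covariate at a time, until the case
of a single deletion is reached.

A second proof can be assembled from the literature on minimal d-separators.
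\citet{tian1998} showed that a separator is minimal whenever no single vertex
can be removed from it, which upgrades the result of \citet{deluna2011}. That
theory, like the work of \citet{acid1996}, is built on moral graphs and on
restricting a separator to the ancestors of the two endpoints;
\citet{vanderzander2019} avoid moral graphs but keep the restriction. The work
closest to ours is \citet[Lemma~6]{cohen2019}, where two Markov boundary steps
turn a separator into a minimal one, and where the idea of joining two paths
at a vertex of the separator appears. There, the separator is \emph{assumed}
to consist of ancestors of the endpoints. This cannot be arranged when the
graph is unknown, and without it two steps are not enough
(Example~\ref{ex:M}).

Our observation is that, at a fixed point of the procedure, the joined paths
themselves show that every covariate is such an ancestor. Minimality then
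takes a few lines, given one elementary property of d-separation that we also
prove. In what follows, we set up the problem (Section~\ref{sec:objective}),
state the two ingredients and the theorem (Section~\ref{sec:approach}), and
compare the argument with earlier ones (Section~\ref{sec:discussion}). The
Appendix contains the graphical background and all proofs.

\section{Objective of the reduction}
\label{sec:objective}

We adopt the setting of \citet{guo2022}. The treatment $A$ is binary, and the
outcome $Y$ equals the potential outcome $Y_a$ on the event $\{A=a\}$
(consistency). Let $Z$ be a finite set of pre-treatment covariates, of which
$S \subseteq Z$ are observed. We identify a set of variables with the random
vector it forms.

\begin{definition}
We say that $C \subseteq S$ \emph{controls for confounding}, or is
\emph{sufficient}, if $Y_a \indep A \mid C$ for $a=0,1$.
\end{definition}

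The objective is a sufficient set that has no sufficient proper subset. Two
assumptions are made.

\begin{assumption} \label{as:suff}
The starting set $S$ is sufficient.
\end{assumption}

\begin{assumption}[Positivity] \label{as:pos}
Let $Q \equiv P_A \prod_{v \in S} P_v$ be the product of the marginal laws.
The law of $(A,S)$ has a $Q$-almost everywhere positive density with respect
to $Q$.
\end{assumption}

\begin{definition}[Markov blankets and boundaries]
Let $W \subseteq V \subseteq S$. We call $W$ a \emph{treatment blanket} in
$V$ if $A \indep V \setminus W \mid W$, and an \emph{outcome blanket} in $V$
if $Y \indep V \setminus W \mid A, W$; the set $V$ itself is both. The
\emph{boundaries} $\RA(V)$ and $\RY(V)$ are the intersections of all
treatment blankets and of all outcome blankets in $V$, respectively.
\end{definition}

Starting from $S$, apply $\RA$ and $\RY$ alternately. Denote the limit by
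$\CAY(S)$ if $\RA$ is applied first and by $\CYA(S)$ otherwise. A decreasing
sequence of finite sets is eventually constant, so either limit $C^{\ast}$ is
reached in finitely many steps and satisfies
\begin{equation} \label{eq:fixed}
\RA(C^{\ast}) = \RY(C^{\ast}) = C^{\ast}.
\end{equation}

\section{Approach to minimality}
\label{sec:approach}

\subsection{Soundness without a graph}

Sufficiency says that a joint conditional probability is the product of a
treatment factor and an outcome factor. Each boundary determines one of the
two factors, so the product survives averaging over the discarded covariates.
This is the reasoning behind propensity scores \citep{rosenbaum1983} and
prognostic scores \citep{hansen2008}. It gives the next lemma, which is proved
in Appendix~\ref{apx:sound}.

\begin{lemma}[Soundness] \label{lem:sound}
Under Assumption~\ref{as:pos}, if $V \subseteq S$ is sufficient, then so is
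every $W \subseteq V$ that contains $\RA(V)$ or contains $\RY(V)$.
\end{lemma}

\subsection{Minimality with a graph}

Let $\g$ be a causal directed acyclic graph (DAG) over $Z \cup \{A,Y\}$, and
let $\g(a)$ be its single-world intervention graph (SWIG) for treatment level
$a$; see Appendix~\ref{apx:graph} for terminology. The difficulty comes from
covariates that are ancestors of neither $A$ nor $Y$, because they can make
other covariates look necessary.

\begin{example} \label{ex:M}
Let $\g$ consist of $A \to Y$ and
$A \leftarrow U_1 \to L \leftarrow U_2 \to Y$, with a faithful distribution.
The set $S = \{L,U_2\}$ is sufficient, and the reduction is
\[
\{L,U_2\} \xrightarrow{\RA} \{L,U_2\} \xrightarrow{\RY} \{U_2\}
\xrightarrow{\RA} \emptyset .
\]
The set obtained after two steps is not minimal: $U_2$ survives the first
step only because the non-ancestor $L$ is still present.
\end{example}

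No such covariate remains at a fixed point. This is the main step in the
proof of the following proposition.

\begin{proposition} \label{prop:min}
Let $C$ d-separate two vertices $x,y$ in a finite DAG $\h$. Suppose every
$v \in C$ is d-connected to $x$ given $C \setminus \{v\}$, and to $y$ given
$\{x\} \cup (C \setminus \{v\})$. Then no proper subset of $C$ d-separates
$x$ and $y$.
\end{proposition}

Together, Lemma~\ref{lem:sound} and Proposition~\ref{prop:min} give Theorem~2
of \citet{guo2022}; see Appendix~\ref{apx:min}.

\begin{theorem}[Minimal sufficient adjustment sets] \label{thm:main}
Let $C^{\ast}$ be $\CAY(S)$ or $\CYA(S)$. Under Assumptions~\ref{as:suff}
and~\ref{as:pos}, $C^{\ast}$ controls for confounding. If, in addition, the
law of $(A,Y_a,Z)$ is Markov and faithful to $\g(a)$ for $a=0,1$, then no
proper subset of $C^{\ast}$ controls for confounding.
\end{theorem}

\section{Discussion}
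\label{sec:discussion}

Both earlier routes to Theorem~\ref{thm:main} have two stages: weak
transitivity excludes the deletion of one covariate, and a further theorem
passes from one covariate to many. That theorem is the strengthened weak
transitivity of \citet{guo2022} in one route and the single-vertex criterion
of \citet{tian1998} in the other. The present proof has neither stage,
because one subgraph for each $v \in C^{\ast}$ rules out all subsets of
$C^{\ast} \setminus \{v\}$ together. It is also known that minimal separators
consist of ancestors of the endpoints \citep[Proposition~2]{acid1996}, but
that result presupposes minimality. We obtain the ancestral property first,
from \eqref{eq:fixed}, and deduce minimality from it.

The only graphical tool is Lemma~\ref{lem:prune} below, which is not new. It
is the pruning test of \citet[Chapter~4]{darwiche2009}; see also
\citet[Lemma~1]{cohen2019}. It replaces d-connection by ordinary connectivity,
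so two paths can be joined without examining where they cross or whether a
collider is created. The same device gives a brief proof of strengthened weak
transitivity, which we record in Appendix~\ref{apx:wt} although
Theorem~\ref{thm:main} no longer depends on it.

Finally, Lemma~\ref{lem:sound} shows that $\RY(\RA(S))$, $\RA(\RY(S))$ and
$\RA(S) \cup \RY(S)$ are sufficient under Assumptions~\ref{as:suff}
and~\ref{as:pos}. This recovers Theorem~1 of \citet{guo2022} as well.

\appendix

\section{Markov blankets and soundness}
\label{apx:sound}

Say that a bounded function $f$ of $(A,S)$ is \emph{determined by}
$T \subseteq \{A\} \cup S$ if it almost surely equals a measurable function of
$T$. By Assumption~\ref{as:pos}, the law of $(A,S)$ and the product measure
$Q$ have the same null sets. If $f$ is determined by both $T_1$ and $T_2$,
Fubini's theorem therefore gives
\begin{equation} \label{eq:inter}
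f = \E_Q\big[\E_Q[f \mid T_1] \,\big|\, T_2\big] = \E_Q[f \mid T_1 \cap T_2]
\quad \text{almost surely},
\end{equation}
so $f$ is determined by $T_1 \cap T_2$. This is the usual intersection
property of conditional independence.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We may assume $0 < \PP(A=1) < 1$, since otherwise every set is sufficient.
Fix $a \in \{0,1\}$ and a measurable set $B$, and put
\[
e \equiv \PP(A=1 \mid V), \qquad m \equiv \PP(Y_a \in B \mid V).
\]
We claim that $W$ determines $e$ or $m$. Every treatment blanket in $V$
determines $e$, so by \eqref{eq:inter} the claim holds if
$W \supseteq \RA(V)$. Likewise, every outcome blanket together with $A$
determines $\PP(Y \in B \mid A,V)$. If $W \supseteq \RY(V)$, then
\eqref{eq:inter} lets us write this probability as $g(A,W)$. By the
sufficiency of $V$ and consistency,
\[
m = \PP(Y_a \in B \mid A,V) = g(a,W) \quad \text{almost surely on } \{A=a\}.
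\]
The event $\{m \neq g(a,W)\}$ depends only on $V$, so under $Q$ it is
independent of $\{A=a\}$. Their intersection is null and $Q(A=a)>0$. Hence
$m = g(a,W)$ almost surely, which proves the claim.

Using the sufficiency of $V$ and then pulling out the factor determined by
$W$, we get
\[
\PP(A=1,\, Y_a \in B \mid W) = \E[e\,m \mid W]
= \E[e \mid W] \, \E[m \mid W]
= \PP(A=1 \mid W)\, \PP(Y_a \in B \mid W).
\]
As $A$ is binary, this says $Y_a \indep A \mid W$.
\end{proof}

\begin{remark}[Stopping rule]
By \eqref{eq:inter}, each boundary of $V$ is itself a blanket, so a blanket
of the same kind within it is a blanket in $V$. Thus $\RA$ and $\RY$ are
idempotent, and $C^{\ast}$ has been reached as soon as a step other than the
first removes nothing.
\end{remark}

\section{Graphical results}
\label{apx:graph}

\subsection{d-separation and pruning}

Let $\h$ be a finite DAG. For a vertex set $T$, write $\An(T)$ for $T$
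together with all vertices that have a directed path to $T$. A path consists
of distinct vertices and may traverse edges in either direction; $\pi(u,w)$
denotes the part of a path $\pi$ between $u$ and $w$. An interior vertex of a
path is a \emph{collider} if both of its edges on the path point into it, and
a \emph{non-collider} otherwise. A path with endpoints outside $W$
\emph{d-connects} them given $W$ if its colliders lie in $\An(W)$ and its
non-colliders lie outside $W$. Two vertices outside $W$ that are joined by no
such path are \emph{d-separated} by $W$. A law is \emph{Markov} to $\h$ if
d-separation implies conditional independence, and \emph{faithful} if the
converse holds.

An edge $u \to w$ \emph{points out of} $W$ if $u \in W$, whether or not
$w \in W$. Fix distinct vertices $x,y$. For $W$ containing neither, let
$\h_W$ be the subgraph obtained by keeping only the vertices in
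$\An(\{x,y\} \cup W)$ and deleting all edges that point out of $W$. Ancestors
and d-connection always refer to $\h$.

\begin{lemma}[Pruning] \label{lem:prune}
\leavevmode
\begin{enumerate}
\item[(i)] A path that d-connects $u$ and $w$ given $W$ lies in
$\An(\{u,w\} \cup W)$ and has no edge pointing out of $W$.
\item[(ii)] If some path in $\h_W$ joins $x$ and $y$, then $x$ and $y$ are
d-connected given $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From any vertex of the path, following the arrows along the path leads to
an endpoint or a collider. The tail of each edge is an endpoint or a
non-collider, so it is not in $W$.

(ii) Take a path $\pi$ from $x$ to $y$ in $\h_W$ with the fewest colliders.
Each non-collider is the tail of an edge, so it is not in $W$. Suppose a
collider $c$ is not in $\An(W)$. Then $c$ has a directed path to $x$ or $y$,
by symmetry to $x$. This directed path avoids $W$ and so lies in $\h_W$. Let
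$t$ be its last vertex that belongs to $\pi(c,y)$. Then
$x \leftarrow \dots \leftarrow t$ followed by $\pi(t,y)$ is a path in $\h_W$
whose colliders are those of $\pi$ strictly between $t$ and $y$. It has fewer
colliders than $\pi$, a contradiction. Hence $\pi$ is d-connecting.
\end{proof}

\subsection{Minimality of the limit}
\label{apx:min}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Let $N \equiv \An(\{x,y\} \cup C)$. For $v \in C$, let $\Gamma_v$ be the
union of two d-connecting paths supplied by the hypothesis, one from $v$ to
$x$ and one from $v$ to $y$. This is a connected subgraph containing $x$ and
$y$, and by Lemma~\ref{lem:prune}(i),
\begin{equation} \label{eq:gamma}
\text{$\Gamma_v$ lies in $N$ and has no edge pointing out of
$C \setminus \{v\}$.}
\end{equation}

Since $C$ d-separates $x$ and $y$, Lemma~\ref{lem:prune}(ii) shows that
$\Gamma_v$ is not contained in $\h_C$. By \eqref{eq:gamma}, it must have an
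edge $v \to u$ with $u \in N$. So every vertex of $C$ has a directed path to
another vertex of $\{x,y\} \cup C$. As $\h$ is finite and acyclic, following
these paths eventually leads to $x$ or $y$. Hence $N = \An(\{x,y\})$.

Now let $D \subsetneq C$ and pick $v \in C \setminus D$. The graph $\h_D$ has
vertex set $N$, so it contains $\Gamma_v$ by \eqref{eq:gamma}. By
Lemma~\ref{lem:prune}(ii), $D$ does not d-separate $x$ and $y$.
\end{proof}

In the SWIG $\g(a)$, the edges out of $A$ are transferred to a new fixed
vertex $a$, and the outcome vertex stands for $Y_a$ \citep{richardson2013}.
Because $Z$ is pre-treatment, the fixed vertex has no neighbor except possibly
the outcome, so deleting it does not affect d-separation among the other
vertices. What remains is the same DAG $\h$ for $a=0$ and $a=1$. We write $y$
for its outcome vertex.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:sound} at each step shows that $C^{\ast}$ is
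sufficient. Under faithfulness, $C^{\ast}$ therefore d-separates $A$ and $y$
in $\h$.

Let $v \in C^{\ast}$ and $W \equiv C^{\ast} \setminus \{v\}$. By
\eqref{eq:fixed}, $W$ is neither a treatment blanket nor an outcome blanket in
$C^{\ast}$. If $W$ d-separated $v$ and $A$, the Markov property would give
$A \indep v \mid W$, making $W$ a treatment blanket. If $\{A\} \cup W$
d-separated $v$ and $y$, it would give $Y_a \indep v \mid A,W$ for $a=0,1$,
and hence $Y \indep v \mid A,W$ by consistency, making $W$ an outcome blanket.

Proposition~\ref{prop:min} thus applies with $x=A$, and no proper subset of
$C^{\ast}$ d-separates $A$ and $y$. By faithfulness, no proper subset is
sufficient.
\end{proof}

\subsection{Weak transitivity for sets}
\label{apx:wt}

The following is Theorem~B.1 of \citet{guo2022}. It is not used above.

\begin{proposition}
Let $W$ and $T \neq \emptyset$ be disjoint vertex sets of $\h$ such that both
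$W$ and $W \cup T$ d-separate $x$ and $y$. Then $W$ d-separates some
$t \in T$ from $x$ or from $y$.
\end{proposition}

\begin{proof}
Otherwise each $t \in T$ has d-connecting paths to both $x$ and $y$ given
$W$. By Lemma~\ref{lem:prune}(i), their union $\Gamma_t$ lies in
$\An(\{x,y,t\} \cup W)$ and has no edge pointing out of $W$. Choose $t \in T$
with no other element of $T$ among its ancestors. By
Lemma~\ref{lem:prune}(ii), $\Gamma_t$ is not contained in $\h_{W \cup T}$, so
it has an edge $s \to u$ with $s \in T$. Acyclicity and the choice of $t$ give
$u \notin \An(\{t\})$, whence $s \in \An(\{x,y\} \cup W)$. But then $\Gamma_s$
is contained in $\h_W$, so $W$ does not d-separate $x$ and $y$.
\end{proof}

\end{document}
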